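\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\bf Coalition Size versus Concavity\\ in Coalitional Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a simple coalitional congestion game every coalition spreads its members
over a common set of resources with increasing costs, so as to minimize their
total payment. A pure Nash equilibrium is known to exist if no coalition has
more than two members, and also if the costs are convex. We show that both facts
belong to one trade-off between size and concavity, which we determine exactly.
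With coalitions of at most $s$ members, a pure equilibrium exists whenever the
cost increments satisfy $j\Delta(t+1)\ge(j-1)\Delta(t)$ for
$2\le j\le\min\{s-1,t\}$, and short improvement paths lead to one from every
profile. Any cost function that violates this condition yields, after
rescaling, a three-resource game with such coalitions and no pure equilibrium.
We also find the exact condition for identical resources. Finally, for
coalitions of at most two members, best replies always converge if each cost
increment is at least half the previous one, although rescalings of any
non-affine cost function make better replies cycle.
\end{abstract}

\section{Introduction}

Rosenthal \cite{Rosenthal} proved that every congestion game has a pure Nash
equilibrium. This can fail when the players are grouped into coalitions and each
coalition minimizes the total payment of its members, as a firm does when it
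assigns its jobs to shared servers. Such Coalitional Congestion Games (CCGs)
were introduced by Fotakis et al.\ \cite{Fotakis} and Hayrapetyan et al.\
\cite{Hayra}. A CCG is \emph{simple} if each member uses one resource and all
resources are available to everyone.

Two existence theorems for simple CCGs look unrelated. Hayrapetyan et al.\
\cite{Hayra} allow coalitions of any size but need convex costs. Kuniavsky and
Smorodinsky \cite{KS} allow any increasing costs but need coalitions of size at
most two, and they give a counterexample with one triple and a sharply concave
cost. We ask what lies in between: \emph{how concave may the costs be when
coalitions have at most $s$ members?}

The answer depends on how fast the increments of a cost function shrink.
Roughly, we call a function $q$-regular if each increment is at least $1-1/q$
times the previous one (Definition~\ref{def:regular}). Every increasing function
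is $1$-regular, and a convex one is $q$-regular for all $q$. For simple CCGs
with strictly increasing costs we prove the following.

\begin{enumerate}
\item If coalitions have at most $s$ members and the costs are $(s-1)$-regular,
then a pure Nash equilibrium exists, and from every profile an improvement path
of polynomial length leads to one (Theorem~\ref{thm:exist}).

\item No further cost function can be admitted. If $P$ is not $(s-1)$-regular,
some game with coalitions of at most $s$ members and three costs of the form
$aP+b$ has no pure equilibrium (Theorem~\ref{thm:tight}).

\item For $m\ge2$ identical resources the exact condition is
$\lceil s/m\rceil$-regularity (Theorem~\ref{thm:identical}). With no bound on
the coalition size, the borderline cost function is the harmonic sum, a discrete
logarithm (Corollary~\ref{cor:classes}).

\item If coalitions have at most two members and the costs are $2$-regular, then
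every best-reply path is finite (Theorem~\ref{thm:best}). This is false for
arbitrary increasing costs (Example~\ref{ex:cycle}). Better replies can cycle as
soon as the rescalings of one non-affine function are allowed
(Theorem~\ref{thm:ordinal}).
\end{enumerate}

The closest earlier result is due to Harks, Klimm and Peis \cite{HKP14,HKP18},
from whom we take the term ``regular''. They prove existence in polymatroid
games, which include simple CCGs, under a monotonicity condition on marginal
costs. For coalitions of size at most $s$ their condition amounts to
$s$-regularity. Theorem~\ref{thm:exist} lowers the index by one, and for $s=2$
this removes the assumption altogether and gives the theorem of \cite{KS}. The
gain is unavailable in their general model, because $s$-regularity is necessary
once coalitions have different sets of resources
(Proposition~\ref{prop:access}).

Tran-Thanh et al.\ \cite{TT} allow such different sets. For convex costs they
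show that some improvement path from every profile reaches an equilibrium, and
that other paths may cycle. Improvement cycles for non-linear costs also appear
in \cite{Fotakis}. Theorem~\ref{thm:ordinal} shows that every non-affine
function produces them, and so is an ordinal counterpart of the characterization
of exact potentials in \cite{KS}. Describing all sets of cost functions that
guarantee an equilibrium follows the program of Harks and Klimm \cite{HK} for
weighted congestion games.

Section 2 sets up the model. Section 3 treats equilibria and Section 4 treats
potentials. The longer proofs are in the appendix.

\section{Model}

A simple CCG has a set $R$ of $m$ resources and $n$ \emph{sub-agents},
partitioned into coalitions $C_k$. The coalitions are the players, or
\emph{agents}. Each resource $r$ has a \emph{cost function}
$P_r:\{1,2,\dots\}\to\mathbb{R}$, which is always non-negative and strictly
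increasing. Agent $k$ chooses integers $x_{kr}\ge0$ with $\sum_r x_{kr}=|C_k|$.
The \emph{congestion} of $r$ is $c_r=\sum_k x_{kr}$, and agent $k$ pays
$\sum_r x_{kr}P_r(c_r)$, where unused resources contribute zero. A profile is a
pure Nash equilibrium if no agent can lower its payment by changing its own
strategy.

For a cost function $P$ let $\Delta(t)=P(t)-P(t-1)$ for $t\ge2$. Its
\emph{marginal costs} are $\mu(1,t)=P(t)$ and
\[
\mu(j,t)=jP(t)-(j-1)P(t-1)=P(t)+(j-1)\Delta(t)\qquad(2\le j\le t).
\]
Thus $\mu(j,t)$ is what an agent pays for adding its $j$-th sub-agent to a
resource, if this brings the congestion to $t$. It increases with $j$. We write
$\mu_r$ for the marginal costs of $P_r$.

We say that agent $k$ \emph{holds the seat} $(r,j)$ if $1\le j\le x_{kr}$. If
the other agents put $y_r$ sub-agents on $r$, the \emph{price} of this seat is
$\mu_r(j,y_r+j)$. An agent's payment is the total price of the seats it holds.
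A \emph{move} transfers one sub-agent of an agent $k$ from a resource $r$ to a
resource $u\ne r$. It \emph{saves} $\mu_r(x_{kr},c_r)$ and \emph{costs}
$\mu_u(x_{ku}+1,c_u+1)$, and it is \emph{profitable} if it saves more than it
costs.

\begin{definition}\label{def:regular}
Let $q\ge1$ be an integer. A cost function is \emph{$q$-regular} if
\[
j\,\Delta(t+1)\ge(j-1)\,\Delta(t)\qquad\text{whenever }2\le j\le\min\{q,t\}.
\]
\end{definition}

Since $\mu(j,t+1)-\mu(j,t)=j\Delta(t+1)-(j-1)\Delta(t)$, this says exactly that
$\mu(j,t)$ is non-decreasing in $t\ge j$ for each $j\le q$.

A \emph{rescaling} of $P$ is a function $aP+b$ with $a>0$ and $b\ge0$. Rescaling
does not affect regularity. Adding one constant to the costs of all resources
does not affect anyone's preferences, so in constructing games from rescalings
we may also use negative values of $b$.

\section{Regularity and Pure Nash Equilibria}

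Our main result needs no assumption on the marginal cost of a coalition's
$s$-th member.

\begin{theorem}\label{thm:exist}
Let $s\ge2$. A simple CCG whose coalitions have at most $s$ members and whose
cost functions are $(s-1)$-regular has a pure Nash equilibrium. Moreover, from
every profile some sequence of $O(n^2m)$ profitable moves leads to one.
\end{theorem}

For instance, with coalitions of at most three members it is enough that no
increment be less than half the previous one. Could a weaker condition do? The
next theorem rules this out for each function separately.

\begin{theorem}\label{thm:tight}
Let $P$ be a cost function that is not $(s-1)$-regular. Then there is a simple
CCG with no pure Nash equilibrium that has three resources, whose costs are
rescalings of $P$, one coalition of at most $s$ members, and otherwise only
singletons.
\end{theorem}

Theorem~\ref{thm:exist} depends on all coalitions having the same options.
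Without this, the condition of \cite{HKP14,HKP18} cannot be relaxed.

\begin{proposition}\label{prop:access}
Suppose that each coalition may be confined to its own subset of the resources.
Then the conclusion of Theorem~\ref{thm:tight} holds for every $P$ that is not
$s$-regular.
\end{proposition}

The three resources of Theorem~\ref{thm:tight} have very different scales.
Identical resources tolerate larger coalitions.

\begin{theorem}\label{thm:identical}
Fix $m\ge2$, $s\ge1$ and a cost function $P$. All simple CCGs with $m$
resources of cost $P$ and coalitions of at most $s$ members have a pure Nash
equilibrium if and only if $P$ is $\lceil s/m\rceil$-regular.
\end{theorem}

Say that a set $\mathcal P$ of cost functions \emph{guarantees an equilibrium}
in a family of games if every game of the family with costs in $\mathcal P$ has
a pure Nash equilibrium.

\begin{corollary}\label{cor:classes}
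{\rm(a)} Let $s\ge2$ and let $\mathcal P$ be closed under rescaling. Then
$\mathcal P$ guarantees an equilibrium in simple CCGs with coalitions of at most
$s$ members if and only if all its functions are $(s-1)$-regular.

{\rm(b)} An arbitrary set $\mathcal P$ guarantees an equilibrium in all simple
CCGs if and only if $(t-1)\Delta(t)$ is non-decreasing in $t\ge2$ for each
$P\in\mathcal P$.
\end{corollary}

\begin{proof}
Part (a) combines Theorems~\ref{thm:exist} and~\ref{thm:tight}. For fixed $t$,
the inequality of Definition~\ref{def:regular} is strongest at $j=t$, so the
condition in (b) says that $P$ is $q$-regular for all $q$. It is sufficient by
Theorem~\ref{thm:exist} (or by \cite{HKP18}) and necessary by
Theorem~\ref{thm:identical} with $m=2$.
\end{proof}

\begin{example}
For $P(t)=\sum_{i<t}1/i$ the quantity $(t-1)\Delta(t)$ is constant. For $\log t$
and for $t^\alpha$ with $\alpha>0$ it increases, so these costs tolerate
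coalitions of any size. The saturating cost $1-\rho^t$, where $0<\rho<1$, is
$q$-regular if and only if $\rho\ge1-1/q$. Its rescalings therefore guarantee an
equilibrium for coalitions of at most $s$ members exactly when
$s\le1+1/(1-\rho)$. The costs $0,12,16,18$ of \cite[Example 1]{KS} are not
$2$-regular, and that example is the smallest case of the construction used for
Theorem~\ref{thm:identical}.
\end{example}

\section{Regularity and Potential}

Theorem~\ref{thm:exist} provides one improvement path to an equilibrium. When do
all paths get there? In an \emph{improvement path}, one agent at a time changes
its strategy and strictly lowers its payment. All such paths are finite if and
only if the game has a generalized ordinal potential \cite{MS}.

\begin{theorem}\label{thm:ordinal}
Let $s\ge2$ and let $\mathcal P$ be closed under rescaling. All simple CCGs with
costs in $\mathcal P$ and coalitions of at most $s$ members have a generalized
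ordinal potential if and only if every function in $\mathcal P$ is affine.
\end{theorem}

\begin{proof}
A CCG with affine costs has an exact potential \cite{Fotakis}. Conversely, let
$P\in\mathcal P$ have $\Delta(t+1)\ne\Delta(t)$ for some $t\ge2$. Then
$d=\mu(2,t+1)-\mu(2,t)=2\Delta(t+1)-\Delta(t)$ differs from $\Delta(t+1)$. Pick
$\beta>0$ strictly between these two numbers. Then $\varepsilon=(d-\beta)/2$ and
$\eta=(\beta-\Delta(t+1))/2$ are non-zero and have the same sign. Let $P_A=P$,
and choose rescalings $P_B,P_Z$ with
\[
P_B(1)=\mu(2,t)+\varepsilon,\qquad P_B(2)=P_B(1)+\beta,\qquad
2P_Z(2)=P(t+1)+P_B(1)+\eta .
\]
Keep $t-2$ singletons on $A$, and let two pairs follow the cycle
\[
(AA,AB)\to(AB,AB)\to(AB,ZZ)\to(AA,ZZ)\to(AA,AB).
\]
The deviating pairs gain $\varepsilon,\eta,\varepsilon,\eta$ in turn. Hence this
cycle or its reverse is an improvement path.
\end{proof}

So pairs with convex costs need not have even an ordinal potential. The picture
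changes if deviating agents optimize. A \emph{best-reply path} is an improvement
path in which every new strategy is a best reply.

\begin{theorem}\label{thm:best}
In a simple CCG with coalitions of at most two members and $2$-regular costs,
every best-reply path is finite. In particular this holds for convex costs.
\end{theorem}

Equivalently, some function of the profile strictly decreases along every
best-reply path. Ties may be broken arbitrarily, and the agents may move in any
order. This property fails in Milchtaich's congestion games with player-specific
costs \cite{Milchtaich}.

Pairs need no regularity for existence, so one might expect that they need none
here either. The following example shows otherwise.

\begin{example}\label{ex:cycle}
Take five resources with the following costs, where all unlisted values exceed
$100$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Congestion & 1 & 2 & 3 & 4\\
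\hline
$A$ & 0 & 1 & 31 & 32\\
$B$ & 0 & 1 & 45 & 46\\
$D$ & 0 & 30 & 48 & 49\\
$E$ & 33 & 34 & 44 & \\
$Z$ & 51 & 52 & 53 & \\
\hline
\end{tabular}
\end{center}
Start with six pairs at $AA,AE,BB,BD,DD,EE$ and three singletons at $A,B,D$. The
congestions of $A,B,D,E,Z$ are $4,4,4,3,0$. In each step below the deviating
agent takes its cheapest seat or its two cheapest seats, so it plays a best
reply.
\begin{center}
\begin{tabular}{|r|c|c|c|}
\hline
Step & Deviation & Payment & New congestions\\
\hline
1 & $EE\to EZ$ & $88\to85$ & $4,4,4,2,1$\\
2 & $B\to E$ & $46\to44$ & $4,3,4,3,1$\\
3 & $BB\to BZ$ & $90\to53$ & $4,2,4,3,2$\\
4 & $D\to B$ & $49\to45$ & $4,3,3,3,2$\\
5 & $BD\to BB$ & $93\to92$ & $4,4,2,3,2$\\
6 & $DD\to DZ$ & $60\to53$ & $4,4,1,3,3$\\
7 & $A\to D$ & $32\to30$ & $3,4,2,3,3$\\
8 & $AA\to AD$ & $62\to49$ & $2,4,3,3,3$\\
9 & $E\to A$ & $44\to31$ & $3,4,3,2,3$\\
10 & $AE\to AA$ & $65\to64$ & $4,4,3,1,3$\\
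11 & $EZ\to EE$ & $86\to68$ & $4,4,3,2,2$\\
12 & $AD\to AE$ & $80\to76$ & $4,4,2,3,2$\\
13 & $BZ\to BD$ & $98\to94$ & $4,4,3,3,1$\\
14 & $DZ\to DD$ & $99\to98$ & $4,4,4,3,0$\\
\hline
\end{tabular}
\end{center}
The last profile is the first one up to renaming agents of equal size, so the
path can be continued forever.
\end{example}

Thus the regularity assumption in Theorem~\ref{thm:best} cannot be dropped. We
do not know whether it can be weakened.

\appendix
\section{Appendix -- Remaining Proofs}

\subsection*{Proof of Theorem \ref{thm:exist}}

In this proof only, put $\mu_r(j,t)=\mu_r(j,j)$ for integers $t<j$. By
$(s-1)$-regularity:
\begin{itemize}
\item[(M1)] $\mu_r(j,t)$ is non-decreasing in $t$ for each $j\le s-1$;
\item[(M2)] $\mu_r(j,t)$ is non-decreasing in $j\in\{1,\dots,s\}$ for each $t$.
\end{itemize}
Property (M2) is clear from $j$ to $j+1$ when $t>j$. When $t\le j\le s-1$, it
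follows from $\mu_r(j,j)\le\mu_r(j,j+1)\le\mu_r(j+1,j+1)$.

\begin{lemma}\label{lem:local}
A profile with no profitable move is a Nash equilibrium.
\end{lemma}

\begin{proof}
Fix an agent and consider the seats $(r,j)$ with $j\le s$. By (M1) and (M2),
their prices $\mu_r(j,y_r+j)$ are non-decreasing in $j$. As no move is
profitable, the top held seat on any resource is no dearer than the lowest
unheld seat on any other. Hence no held seat is dearer than an unheld one, and
the agent's payment is minimal.
\end{proof}

Call a move \emph{ordinary} if afterwards the agent has at most $s-1$ sub-agents
on the target resource. We first dispose of these moves. The method, which is to
follow a surplus and then a vacancy through the resources, goes back to
Milchtaich \cite{Milchtaich}; see also \cite{TT,HKP18}.

\begin{lemma}\label{lem:ordinary}
From every profile, at most $n(1+n+nm)$ profitable ordinary moves lead to a
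profile with no profitable ordinary move.
\end{lemma}

\begin{proof}
We maintain integer \emph{floors} $0\le f_{kr}\le x_{kr}$, starting with $f=x$.
A seat $(r,j)$ is \emph{loose} for agent $k$ if $f_{kr}<j\le x_{kr}$, and
\emph{open} for $k$ if $x_{kr}<j\le s-1$. A seat will become loose only by being
taken in an ordinary move. So (M1) applies to all loose and open seats.

Given $b\in\mathbb{Z}^R$, the \emph{low value} of $(r,j)$ is $\mu_r(j,b_r)$ and
its \emph{high value} is $\mu_r(j,b_r+1)$. Let $\alpha_k(b)$ be the largest low
value of a loose seat of $k$, and let $\beta_k(b)$ be the smallest high value of
an open seat of $k$, with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.
Both are non-decreasing in $b$. By (M2), the first is attained at the top held
seat of some resource and the second at the lowest open seat of some resource,
whenever they are finite. The state is \emph{$b$-stable} if
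$\alpha_k(b)\le\beta_k(b)$ for all $k$.

We proceed in rounds. Each round begins and ends in a $c$-stable state, where
$c$ is the current congestion vector. The initial state is $c$-stable because it
has no loose seats. We write $e_r$ for the unit vectors.

\smallskip\noindent\emph{Opening move.}
If no ordinary move is profitable, stop. Otherwise let $k$ have one from $h$,
and set $b=c$. Then $\mu_h(x_{kh},b_h)>\beta_k(b)\ge\alpha_k(b)$. So the top
seat of $k$ on $h$ is not loose, that is, $f_{kh}=x_{kh}$. Let the lowest open
seat on $u$ attain $\beta_k(b)$. By (M1) and (M2), $u\ne h$. Make the move from
$h$ to $u$, which is profitable, and lower $f_{kh}$ by one.

The new loose seat has low value at most the old $\beta_k(b)$. The released
seat, if it is now open, has high value above the old $\beta_k(b)$. So the state
is still $b$-stable, and $c=b+e_u-e_h$.

\smallskip\noindent\emph{Following the surplus.}
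Suppose that the state is $b$-stable but not $(b+e_u)$-stable, and that
$c=b+e_u-e_h$ with $u\ne h$. Then some agent $k$ has
\[
\alpha_k(b+e_u)>\beta_k(b+e_u)\ge\beta_k(b)\ge\alpha_k(b).
\]
Hence its top seat on $u$ is loose and $\mu_u(x_{ku},b_u+1)>\beta_k(b)$. Let the
lowest open seat on $v$ attain $\beta_k(b)$. By (M2), $v\ne u$. The move from
$u$ to $v$ is profitable, since $c_u=b_u+1$ and $c_v\le b_v$. Make it, so that
$c=b+e_v-e_h$, and continue with $v$ in place of $u$.

As in the opening move, the state remains $b$-stable and $\beta_k(b)$ does not
decrease. The number of loose seats of $k$ with high value above $\beta_k(b)$
drops, because the released seat was one of them and the new seat is not. The
other agents' numbers are unchanged. So this phase has at most $n$ moves. If it
ends with $c=b$, the round is over. Otherwise it ends in a $(b+e_u)$-stable
state, and we replace $b$ by $b+e_u$.

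\smallskip\noindent\emph{Following the vacancy.}
Now the state is $b$-stable and $c=b-e_h$. If it is $c$-stable, the round is
over. Otherwise some agent $k$ has
\[
\beta_k(c)<\alpha_k(c)\le\alpha_k(b)\le\beta_k(b).
\]
Hence $(h,x_{kh}+1)$ is open and $\mu_h(x_{kh}+1,b_h)<\alpha_k(b)$. Let the top
seat on $v$ be a loose seat attaining $\alpha_k(b)$. By (M2), $v\ne h$, so
$c_v=b_v$ and the move from $v$ to $h$ is profitable. Make it, so that
$c=b-e_v$, and continue with $v$ in place of $h$.

The new loose seat has low value below the old $\alpha_k(b)$, and the new open
seat has low value equal to it. So the state remains $b$-stable and
$\alpha_k(b)$ does not increase. The number of open seats $(r,j)$ of $k$ with
$j\le|C_k|$ and low value below $\alpha_k(b)$ drops. So this phase ends after at
most $nm$ moves.

\smallskip
Each round lowers $\sum_{k,r}f_{kr}$ by one, so there are at most $n$ rounds.
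\end{proof}

The remaining moves gather $s$ members of a coalition on one resource, and (M1)
says nothing about their cost. The key point is that, made in the right order,
they disturb no one.

\begin{lemma}\label{lem:gather}
Suppose that no ordinary move is profitable, but some move to a resource $A$ is.
Then there is a profitable move to $A$ after which no ordinary move, and no move
to a resource other than $A$, is profitable.
\end{lemma}

\begin{proof}
Call a sub-agent a \emph{straggler} if it is outside $A$ and has $s-1$ partners
on $A$. The non-ordinary moves to $A$ are exactly those of stragglers. Each
costs $\gamma=\mu_A(s,c_A+1)$, and a straggler on $r$ saves $P_r(c_r)$. Choose a
straggler with the largest saving $\theta$, and let $r$ be its resource. By
assumption $\theta>\gamma$. Two facts hold before it moves.
\begin{itemize}
\item[(i)] $P_u(c_u+1)\ge\theta$ for all $u\notin\{A,r\}$. Indeed, the chosen
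straggler's move to $u$ is ordinary, and hence unprofitable.
\item[(ii)] Every non-straggler outside $A$ saves at most $\gamma$ by leaving.
Indeed, its move to $A$ is ordinary and costs at most $\gamma$ by (M2). In
particular it is not on $r$, where it would save at least $P_r(c_r)=\theta$.
\end{itemize}
Now move the chosen straggler to $A$. Afterwards every move to a resource other
than $A$ costs at least $\theta$. This follows from (i), and for the target $r$
from the definition of $\theta$. No move saves more than $\theta$: sub-agents on
$A$ save at most $\gamma$ by (M2), stragglers save no more than before, and the
sub-agents in (ii) save exactly as much as before. So only moves to $A$ can be
profitable.

An ordinary move to $A$ is made by a sub-agent in (ii). Its saving is unchanged,
and by (M1) its cost has not decreased. It is therefore still unprofitable.
\end{proof}

Apply Lemma~\ref{lem:ordinary}, and then apply Lemma~\ref{lem:gather} as long as
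a profitable move exists. All the latter moves go to the same resource, so there
are at most $n$ of them. By Lemma~\ref{lem:local} the final profile is a Nash
equilibrium. \qed

\subsection*{Proof of Theorem \ref{thm:tight}}

Let $j$ be the least index for which $P$ is not $j$-regular, so that
$2\le j\le s-1$. Choose $L\ge j$ with $\mu(j,L+1)<\mu(j,L)$. We have
\begin{equation}\label{eq:return}
\mu(j-z+1,L+2-z)\le\mu(j,L+1)\qquad(1\le z\le j).
\end{equation}
For $z=1$ this is an equality. For $z\ge2$ the left side is at most
$\mu(j-z+1,L+1)$, because $P$ is $(j-1)$-regular.

The game has a coalition $K$ of size $j+1$ and $L-j+1\ge1$ singletons, so
$n=L+2$. Below, ``marginal costs'' refers to congestions of at most $n$. The
resources are as follows.
\begin{itemize}
\item $A$ has cost $P$.
\item $Z$ has a rescaling of $P$ so flat that all its marginal costs lie
strictly between $\mu(j,L+1)$ and $\mu(j,L)$. In particular they exceed
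$P(L+1)$.
\item $B$ has a rescaling with $P(L)<P_B(2)<P(L+1)$. It is so steep that
$P_B(1)$ is below all marginal costs of $A$ and $Z$, while $P_B(3)$ and
$\mu_B(2,2)$ are above them.
\end{itemize}
Suppose that there is an equilibrium. By the steepness of $B$, we have
$c_B\in\{1,2\}$, and $K$ has at most one member on $B$. Thus $c_A+c_Z\le L+1$.
No singleton is on $Z$, since it could move to $A$ at cost at most $P(L+1)$.

\emph{Case 1: $c_B=2$.} Then $c_A+c_Z=L$, and some singleton is on $B$. If
$c_A<L$, that singleton gains by moving to $A$. If $c_A=L$, then $Z$ is empty
and $K$ has at least $j$ members on $A$. Moving one of them to $Z$ saves at
least $\mu(j,L)$ and is profitable.

\emph{Case 2: $c_B=1$ and $c_Z=0$.} Then $c_A=L+1$. There are at least two
agents, so one of them is absent from $B$. It gains by a move from $A$ to $B$,
which saves at least $P(L+1)$ and costs $P_B(2)$.

\emph{Case 3: $c_B=1$ and $c_Z=z\ge1$.} All sub-agents on $Z$ belong to $K$. If
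$K$ is absent from $B$, it gains by a move from $Z$ to $B$. Otherwise it has
$j-z$ members on $A$, and $c_A=L+1-z$. By \eqref{eq:return} it gains by a move
from $Z$ to $A$.

Each case contradicts equilibrium. \qed

\subsection*{Proof of Proposition \ref{prop:access}}

Choose $j$, $L$, $A$ and $Z$ as in the previous proof; now $j\le s$. Give $B$ a
rescaling of $P$ with $P(L)<P_B(1)<P(L+1)$. A coalition $K$ of size $j$ may use
$A$ and $Z$. One singleton may use $A$ and $B$, and $L-j$ further singletons are
confined to $A$. Let $z=c_Z$.

Suppose that the first singleton is on $B$, so that $c_A=L-z$. If $z\ge1$, it
gains by moving to $A$. If $z=0$, then $K$ gains by a move to $Z$. Suppose
instead that it is on $A$, so that $c_A=L+1-z$. If $z=0$, it gains by moving to
$B$. If $z\ge1$, then by \eqref{eq:return} $K$ gains by a move to $A$. \qed

\subsection*{Proof of Theorem \ref{thm:identical}}

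\emph{Sufficiency.} List the sub-agents coalition by coalition, and deal them to
the resources cyclically. Let $L=\lfloor n/m\rfloor$. Fix an agent $k$ and let
$j=\lceil|C_k|/m\rceil\le L+1$. Then $P$ is $j$-regular, and
$c_r\in\{L,L+1\}$ and $x_{kr}\in\{j-1,j\}$ for all $r$.

A seat $(r,i)$ that $k$ holds has $i\le j$ and $y_r+i\le L+1$. Its price is at
most $\mu(i,L+1)\le\mu(j,L+1)$. A seat that $k$ does not hold has $i\ge j$ and
$y_r+i\ge L+1$. Its price is at least $\mu(j,y_r+i)\ge\mu(j,L+1)$. So $k$ plays
a best reply.

\emph{Necessity.} Suppose that $\mu(j,L+1)<\mu(j,L)$, where
$2\le j\le\lceil s/m\rceil$ and $L\ge j$. Take a coalition $K$ of size
$m(j-1)+1\le s$, and add singletons until $n=mL$. Since $|K|<mj\le n$, there is
at least one singleton. Suppose that there is an equilibrium.

If all congestions equal $L$, then $K$ has at least $j$ members on one resource
and at most $j-1$ on another. A move from the first to the second saves at least
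$\mu(j,L)$ and costs at most $\mu(j,L+1)$, a contradiction.

Otherwise $c_u>L>c_h$ for some $u$ and $h$. A resource with a singleton on it
has congestion at most $L$, or the singleton would move to $h$. So only $K$ uses
$u$. Let $r$ carry a singleton, and let $K$ transfer $c_u-c_r>0$ members from
$u$ to $r$. This swaps two congestions, so the sum of all payments is unchanged.
The singletons on $r$ pay more and the other singletons pay the same. Hence $K$
pays less, a contradiction. \qed

\subsection*{Proof of Theorem \ref{thm:best}}

Write $Q_r(t)=\mu_r(2,t)$ for $t\ge2$. Then $Q_r(t)>P_r(t)$, and $Q_r$ is
non-decreasing by $2$-regularity. For $1\le t\le n$, the $t$-th \emph{slot} of
$r$ has \emph{level} $P_r(t)$. It is filled if $t\le c_r$ and empty otherwise.

Consider a step of a best-reply path, and let $y$ be the congestion due to the
agents who stay put. The deviator's \emph{first seat} $(r,1)$ fills slot $y_r+1$
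of $r$, and its price equals the level of that slot. If the deviator is a pair,
its \emph{second seat} $(r,2)$ fills slot $y_r+2$ and has price $Q_r(y_r+2)$. A
second seat is strictly dearer than the first seat on the same resource, so any
choice of cheapest seats is a feasible strategy. Consequently:
\begin{itemize}
\item[($*$)] after the step, no seat that the deviator holds is dearer than a
seat that it does not hold.
\end{itemize}

Suppose that there is a best-reply cycle. Each seat that an agent releases in
the cycle is also taken by that agent in the cycle. If no second seat is ever
taken, then only first seats are taken and released. The total level of the
filled slots, which is Rosenthal's potential, then drops at every step, and this
is impossible. So let $\lambda$ be the highest price at which a second seat is
taken in the cycle. Call a slot \emph{cheap} if its level is below $\lambda$,
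and let $N$ be the number of empty cheap slots.

Consider a step in which a second seat is taken at price $\lambda$. The slots
filled in this step are cheap. The deviator releases its first seat on every
resource that it leaves, so by ($*$) no vacated slot is cheap. Hence $N$ drops,
and $N$ is not constant along the cycle.

There is therefore a step in which $N$ increases and attains its maximum $N^*$
over the cycle. Let $y$ refer to this step. As many slots are filled as are
vacated, so the step vacates a cheap slot and fills a slot that is not cheap.
The deviator thus takes a seat of price at least $\lambda$. By ($*$), every seat
that it does not hold afterwards has price at least $\lambda$.

It follows that the vacated cheap slot belongs to a second seat, say $(a,2)$.
So the deviator is a pair that had both members on $a$. It keeps $(a,1)$, whose
price is below $\lambda$, and sends one member to some $u\ne a$. The step is
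strictly improving, so
\begin{equation}\label{eq:top}
Q_a(y_a+2)>P_u(y_u+1)\ge\lambda .
\end{equation}
For $v\notin\{a,u\}$ the seat $(v,1)$ is not held, so $P_v(y_v+1)\ge\lambda$.
After the step, then, all $N^*$ empty cheap slots lie on $a$, and $c_a=y_a+1$.
Slot $y_a+1$ of $a$ is cheap as well. By the maximality of $N^*$, we get
$c_a\ge y_a+1$ throughout the cycle.

At some step of the cycle the same pair takes $(a,2)$ again. That step raises
the congestion of $a$, to some $t\ge y_a+2$. By \eqref{eq:top} the seat is taken
at price $Q_a(t)\ge Q_a(y_a+2)>\lambda$, which contradicts the choice of
$\lambda$. So there is no cycle. Since the game is finite, every best-reply path
is finite. \qed

\end{document}
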